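# Consistency and optimal gains of recursive kernel density estimators on self-similar sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in $R^p$ whose common law $\mu$ is carried by an unknown set $S$ of dimension $d$. Suppose that $\mu$ has a density $f$ with respect to the normalized $d$-dimensional Hausdorff measure $\nu$ on $S$. We ask what can be learned about $f$ from the recursion

$$f_0\equiv0,\qquad f_n(x)=f_{n-1}(x)+a_n\{h_n^{-d}K((x-X_n)/h_n)-f_{n-1}(x)\},\tag{1.1}$$

where the gains and the bandwidths satisfy

$$0<a_n\le1,\qquad a_n\to0,\qquad\sum a_n=\infty,\qquad0<h_n\to0.\tag{1.2}$$

For Lebesgue densities ($d=p$), the gain $a_n=1/n$ gives the estimator of YAMATO [20]. ISOGAI [11], starting from $f_0=K$, admitted all the gains (1.2) and found sufficient conditions for pointwise and for strong uniform consistency. His Remark 3.1 mentions the case $b=0$ of the sequences

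$$a_1=1,\qquad a_n=\frac1{n\log n}\quad(n\ge2),\qquad h_n^d=\frac{(1+\log n)^b}{n},\qquad0\le b\le1.\tag{1.3}$$

For a smooth Lebesgue density they give only a logarithmic rate, and gains of order $1/n$ are much better (see MOKKADEM, PELLETIER and SLAOUI [17]).

Kernel estimators on unknown manifolds were studied by BERENFELD and HOFFMANN [2], and on rectifiable sets by KENDRICK [12]. CLEANTHOUS et al. [3] allow more general spaces, but the space and its measure are known. KIM et al. [13] bound the stochastic error for very general supports. On an unknown fractal the difficulty is the bias. By a theorem of MARSTRAND [15], if $d$ is not an integer then $r^{-d}\mu(B(x,r))$ has a positive finite limit as $r\to0$ at $\mu$-almost no point. BEDFORD and FISHER [1] replaced this limit by the *order-two density*

$$\lim_{T\to\infty}\frac1T\int_0^Te^{dt}\mu(B(x,e^{-t}))\,dt.\tag{1.4}$$

On a self-similar set it exists $\nu$-almost everywhere and equals $Df(x)$, with a constant $D=D(S)>0$ (see also FALCONER [4], GRAF [7] and ZÄHLE [21]).

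We shall show that on fractals the roles of the two kinds of gains are reversed. Let $S$ be a self-similar set satisfying the open set condition, with $d$ smaller than the dimension of its affine hull. Let $K$ be a radial kernel as in Section 2, and let $f$ be positive and continuous. Denote by $f_n^s$ the estimator (1.1) with bandwidths $e^sh_n$; this amounts to a change of the unit of length. Put

$$R_n(s)=E\int\Big(\frac{f_n^s(x)}{Df(x)}-1\Big)^2\nu(dx).$$

Our results are as follows.

(A) We give a necessary and sufficient condition on the sequences (1.2) for $R_n(s)\to0$ to hold for all $s$. It fails whenever $h_n$ is non-increasing and $\liminf na_n>0$. Its analogue fails for every Parzen–Rosenblatt estimator.

(B) There are constants $\Gamma>0$ and $s^*$, not depending on $K$ or $f$, such that for Hölder continuous $f$ and **all** sequences (1.2),

$$\liminf_{n\to\infty}\ (\log n)\max_{0\le s\le s^*}R_n(s)\ \ge\ \Gamma.$$

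The sequences (1.3) attain the constant $\Gamma$ if $b>0$, and attain the order $1/\log n$ if $b=0$. The maximum over $s$ cannot in general be omitted.

(C) No estimator (1.1) converges uniformly in the mean for all $s$. However, a normalized ratio of two recursions converges to $f$ uniformly on $S$ with probability one (w.p.1), at a polynomial rate if $f$ is Hölder continuous. This estimator uses neither $S$ nor $d$.

The negative statements rest on a geometric fact, Proposition 2.1: the averages in (1.4) have a strictly positive asymptotic variance on every such set. The convergence of these averages is known, but we know of no earlier proof of this fact or of (A)–(C).

Section 2 contains the auxiliary results. Section 3 treats pointwise consistency and proves (A) and (B). Section 4 proves (C) and applies it to the mode of $f$.

## 2. Preliminaries and auxiliary results

Let $K(x)=\kappa(\|x\|)$, where $\kappa$ is a Lipschitz function on $[0,\infty)$ such that

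$$|\kappa(r)|+(1+r)|\kappa'(r)|\le C(1+r)^{-d-1}\quad\text{a.e.},\tag{K1}$$

$$\kappa(0)\ne0,\qquad d\int_0^\infty\kappa(r)r^{d-1}dr=1.\tag{K2}$$

The kernel may change sign. The letters $C,c$ stand for positive constants which may vary from line to line. We write $t_+=\max(t,0)$, $\|\cdot\|_2$ for $L^2$ norms, and $\varphi\rho$ for the image of a measure $\rho$ under a map $\varphi$.

**DEFINITION 2.1.** Let $\varphi_1,\dots,\varphi_N$, $N\ge2$, be similarities of $R^p$ with ratios $r_i\in(0,1)$. Assume the open set condition: for some non-empty bounded open set $O$, the sets $\varphi_iO$ are disjoint subsets of $O$. The non-empty compact set $S=\bigcup\varphi_iS$ is then called *self-similar*. Its dimension $d$ is given by $\sum r_i^d=1$. We call $S$ *flat* if $d$ equals the dimension of its affine hull. We speak of the *lattice case* if the numbers $\tau_i=-\log r_i$ generate a discrete subgroup of $R$.

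For a word $u=(j_1,\dots,j_k)$ put $\varphi_u=\varphi_{j_1}\circ\dots\circ\varphi_{j_k}$ and $S_u=\varphi_uS$, and let $r_u=e^{-\tau_u}$ be the ratio of $\varphi_u$. Put $\tau^*=\max\tau_i$ and $\bar\tau=\sum r_i^d\tau_i$. By HUTCHINSON [9] we have $S\subset\bar O$, $\nu=\sum r_i^d\varphi_i\nu$, and

$$\nu(B(x,r))\le Cr^d\quad(x\in R^p,\ r>0),\qquad\nu(B(x,r))\ge cr^d\quad(x\in S,\ r\le1).\tag{2.1}$$

By SCHIEF [19] we may choose $O$ to meet $S$. Then $S_{u_0}\subset O$ for some word $u_0$. Let $\Delta(y)=\operatorname{dist}(y,O^c)$. For $t\ge0$, let $\mathcal C(t)$ be the set of words $u$ with $\tau_u>t$ such that no proper initial segment of $u$ has this property. Then $\nu=\sum_{u\in\mathcal C(t)}r_u^d\varphi_u\nu$.

Let $i_k$, $k\in Z$, be independent letters with $P(i_k=i)=r_i^d$, and let $\mathcal F_k=\sigma(i_j;\,j\le k)$. Put

$$x_k=\lim_{l\to\infty}\varphi_{i_{k+1}}\circ\dots\circ\varphi_{i_l}(0),\qquad T_0=0,\qquad T_k=\tau_{i_1}+\dots+\tau_{i_k}\quad(k\ge1).$$

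The point $x_k$ has law $\nu$ and is independent of $\mathcal F_k$. Define

$$I_\rho(x,t)=e^{dt}\int K(e^t(x-y))\rho(dy),\qquad Y=I_\nu,$$

$$\gamma_k(t)=Y(x_k,t)-Y(x_{k+1},t-\tau_{i_{k+1}}).$$

Since $K$ is radial, we have

$$Y(\varphi_uy,t+\tau_u)-Y(y,t)=I_{\rho_u}(\varphi_uy,t+\tau_u),\qquad\text{where }\rho_u=\nu-r_u^d\varphi_u\nu.\tag{2.2}$$

In particular $\gamma_k(t)=I_{\rho_i}(x_k,t)$ with $i=i_{k+1}$.

**LEMMA 2.1.** (i) *If $0\le\rho\le C\nu$, then*
$$|I_\rho(x,t)|\le C\min\{e^{dt},\ (1+e^t\operatorname{dist}(x,\operatorname{supp}\rho))^{-1}\}.$$
*Moreover $I_\rho$ is Lipschitz in $t$ with constant $C$, and in $x$ with constant $Ce^t$.*

(ii) *Uniformly in $u$, the left side of (2.2) is at most $C(1+e^t\Delta(y))^{-1}$ in modulus, and its norm in $L^2(\nu)$ is at most $Ce^{-ct_+}$.*

(iii) *For $t\in R$ and $j\ge0$,*
$$\|\gamma_0(t)\|_2\le Ce^{-c|t|},\qquad\|\gamma_0(t)-E[\gamma_0(t)|\mathcal F_j]\|_2\le Ce^{-c|t|-cj}.$$

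(iv) $Y(x_0,t)=\sum_{k\ge0}\gamma_k(t-T_k)$.

**PROOF.** Part (i) follows from (K1) and (2.1) by summing over dyadic annuli.

The measure $\rho_u$ is carried by the sets $S_v$, where $v\ne u$ has the same length as $u$. These sets do not meet $\varphi_uO$, so (i) gives the pointwise bound in (ii). If the word $u_0$ occurs in $(i_1,\dots,i_k)$, then $\Delta(x_0)\ge ce^{-k\tau^*}$. The probability that it does not occur is at most $Ce^{-ck}$. Hence $\nu(\Delta<\varepsilon)\le C\varepsilon^c$, and (ii) follows.

The first bound in (iii) follows from (ii) for $t\ge0$ and from (i) for $t<0$. For $j\ge1$, a change of the letters after $i_j$ alters $\gamma_0(t)$ by at most $Ce^{t-cj}$. A weighted geometric mean of this bound and the first one gives the second.

The sum in (iv) telescopes, and its remainder $Y(x_k,t-T_k)$ tends to $0$ by (i). ∎

By (K2), w.p.1,

$$g_k:=\int_R\gamma_k(t)\,dt=\frac1d\int\|x_k-y\|^{-d}\rho_{i_{k+1}}(dy).\tag{2.3}$$

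Thus $g_k$ does not depend on $K$. We define $D=E[g_0]/\bar\tau>0$. Theorem 3.1 identifies this with the constant of Section 1; compare the formula in [21].

We next use renewal theory, as LALLEY [14] did for covering numbers. Let $U=\sum_{k\ge0}P(T_k\in\cdot)$. Let $\pi$ be the probability measure on $[0,\tau^*]$ with density $P(T_1>s)/\bar\tau$. Then (FELLER [5], Chapter XI)

$$(U*\pi)(dt)=\bar\tau^{-1}1_{\{t\ge0\}}dt.\tag{2.4}$$

Convolutions of $Y$ and $\gamma_k$ are taken in the variable $t$. Put $\bar Y(t)=\int Y(x,t)\nu(dx)$.

**LEMMA 2.2.** (i) $(\bar Y*\pi)(t)=D1_{\{t\ge0\}}+O(e^{-c|t|})$.

(ii) *There is a continuous function $\Phi$, having every $\tau_i$ as a period and mean value $D$, such that $\bar Y(t)-\Phi(t)\to0$ as $t\to\infty$. In the non-lattice case $\Phi\equiv D$.*

(iii) *If $\lambda$ is an absolutely continuous probability measure on $[0,1]$, then*
$$\int\bar Y(t+s)\lambda^{*j}(ds)=D+O(e^{-cj})\quad\text{uniformly in }t\ge j.$$

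**PROOF.** By Lemma 2.1, $\bar Y=\bar\gamma*U$, where $\bar\gamma(t)=E[\gamma_0(t)]$ is continuous, is $O(e^{-c|t|})$, and has integral $D\bar\tau$. Thus (i) follows from (2.4), and (ii) is the key renewal theorem. In the lattice case with span $\tau$ one has $\Phi(t)=(\tau/\bar\tau)\sum_{j\in Z}\bar\gamma(t-j\tau)$.

For (iii), let $\check\lambda$ be the reflection of $\lambda$, and put $\eta=\delta_0-\pi$. By the local limit theorem in $L^1$, there is $j_0\ge2\tau^*$ such that $\check\lambda^{*j_0}*\eta$ has total variation at most $1/2$. Put $J=\lfloor j/j_0\rfloor$. For $l\le J$, the measure $\check\lambda^{*j}*\eta^{*l}$ has total variation at most $2^{-l}$ and is carried by $(-\infty,j/2]$. Convolve $(\bar Y-D)*\check\lambda^{*j}$ with the identity
$$\delta_0=\eta^{*J}+\pi*\sum_{l<J}\eta^{*l}.$$
By (i), its value at any $t\ge j$ is $O(2^{-J}+e^{-cj/2})$. ∎

The following martingale approximation is that of GORDIN [6]. Put

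$$\xi_k=g_k-D\tau_{i_{k+1}},\qquad P_l=E[\,\cdot\,|\mathcal F_l]-E[\,\cdot\,|\mathcal F_{l-1}].$$

Then $\xi_k=\sum_{l>k}P_l\xi_k$, and $\|P_l\xi_k\|_2\le Ce^{-c(l-k)}$ by Lemma 2.1 (iii). We may therefore define

$$\zeta_l=\sum_{k<l}P_l\xi_k,\qquad Z_n=\sum_{k<n<l}P_l\xi_k,\qquad\sigma^2=E[\zeta_0^2]/\bar\tau.$$

Both sequences are stationary and square integrable, and the $\zeta_l$ are martingale differences. Rearranging the sums gives

$$\sum_{k=0}^{n-1}\xi_k=\sum_{l=1}^n\zeta_l+Z_n-Z_0.\tag{2.5}$$

**LEMMA 2.3.** *Let $J_T(x)=\int_0^T(Y(x,t)-D)\,dt$. As $T\to\infty$, we have $\|J_T\|_2^2/T\to\sigma^2$, and $J_T/T\to0$ $\nu$-almost everywhere.*

**PROOF.** Let $L=\min\{k;\,T_k>T\}$. By Lemma 2.1 (iv),

$$\Big|\int_0^TY(x_0,t)dt-\sum_{k=0}^{L-1}g_k\Big|\le\sum_{k\ge0}\int_{|t|\ge\operatorname{dist}(T_k,\{0,T\})}|\gamma_k(t)|\,dt.$$

Divide $[0,\infty)$ into half-open intervals of length $\min\tau_i$. Each contains at most one $T_k$, and $\gamma_k$ is independent of $T_k$. Hence an interval at distance $\ell$ from $\{0,T\}$ contributes at most $Ce^{-c\ell}$ to the $L^2$ norm of the right side. Since $T_L=T+O(1)$, it follows that $J_T(x_0)-\sum_{k<L}\xi_k$ is bounded in $L^2$.

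Now apply (2.5) with $n=L$. As $L\le CT$, stationarity gives
$$E[Z_L^2]\le E[\max_{0\le n\le CT}Z_n^2]=o(T).$$
By optional stopping, $E(\sum_{l=1}^L\zeta_l)^2=E\sum_{l=1}^L\zeta_l^2$. This equals $(\sigma^2+o(1))T$ by the ergodic theorem and uniform integrability, because $L/T\to1/\bar\tau$. This proves the first assertion.

The second follows along $T=j^2$ from the Borel–Cantelli lemma, and then for all $T$ because $Y$ is bounded. ∎

The lower bounds will come from correlating the bias with suitable martingales. For $q\ge1$ put

$$\chi_l=E[\zeta_{l+q}\,|\,i_{l+1},\dots,i_{l+q}],\qquad\sigma_q^2=E[\chi_0^2]/\bar\tau.$$

Then $\chi_l$ is bounded and independent of $\mathcal F_l$, and $P_{l+q}\chi_l=\chi_l$. Also $\sigma_q^2\to\sigma^2$ as $q\to\infty$.

**LEMMA 2.4.** *Fix $q$. Let $\psi:R\to[0,1]$ have compact support and Lipschitz constant $\Lambda$, and put $M=\sum_{l\ge0}\chi_l\psi(T_l)$. Then $E[M]=0$, $E[M^2]=\bar\tau\sigma_q^2\int\psi^2dU$, and*

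$$\big|E[M\cdot(Y*\pi*\pi)(x_0,t)]-\sigma_q^2\psi(t)\big|\le C(\Lambda+e^{-ct_+}),$$

*where $C$ and $c$ do not depend on $\psi$ or $t$.*

**PROOF.** The first two assertions hold because $M$ is a finite sum of martingale differences.

Put $\tilde\gamma_k=\gamma_k*\pi$. These functions also satisfy Lemma 2.1 (iii), and

$$E[M\cdot(Y*\pi)(x_0,t)]=\sum_{k,l\ge0}E[\tilde\gamma_k(t-T_k)\chi_l\psi(T_l)].\tag{2.6}$$

First take the terms with $l=k+j$, $j\ge0$. Conditionally on $T_k=t-z$, such a term equals $E[\tilde\gamma_0(z)\chi_j\psi(t-z+T_j)]$. It is unchanged if we subtract $E[\tilde\gamma_0(z)|\mathcal F_j]$ from $\tilde\gamma_0(z)$. Replacing the last factor by $\psi(t)$ therefore causes an error of at most $C\Lambda(|z|+j)e^{-c|z|-cj}$. So the sum over $j$ is $\psi(t)\alpha_1(z)+O(\Lambda e^{-c|z|})$, where

$$\alpha_1(z)=\sum_{j\ge0}E[\tilde\gamma_0(z)\chi_j]=O(e^{-c|z|}),\qquad\int\alpha_1=\sum_{k\le0}E[g_k\chi_0].$$

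Next take the terms with $k=l+j$, $j\ge1$. Conditionally on $T_l=t-z$, their sum over $j$ is $\psi(t-z)\alpha_2(z)$, where

$$\alpha_2(z)=\sum_{j=1}^{q-1}E[\chi_0\tilde\gamma_j(z-T_j)]+E\big[\chi_0\{(\bar Y*\pi)(z-T_q)-(\bar Y*\pi)(z)\}\big].$$

Here we have conditioned the terms $j\ge q$ on $\mathcal F_q$ and used $E[\chi_0]=0$. By Lemma 2.2 (i),

$$\alpha_2(z)=O(e^{-c|z|}),\qquad\int\alpha_2=\sum_{k=1}^{q-1}E[g_k\chi_0]-D\,E[T_q\chi_0].$$

Thus $\alpha=\alpha_1+\alpha_2$ satisfies
$$\int\alpha=\sum_{k<q}E[\xi_k\chi_0]=E[\zeta_q\chi_0]=\bar\tau\sigma_q^2.$$

Since $\sum_ke^{-c|t-T_k|}\le C$, the function $\alpha*U$ is bounded, and (2.6) equals $\psi(t)(\alpha*U)(t)+O(\Lambda)$. Convolving once more with $\pi$ and using (2.4), we obtain
$$\psi(t)\,\bar\tau^{-1}\int_{-\infty}^t\alpha(z)\,dz+O(\Lambda),$$
which gives the lemma. ∎

The next lemma is a form of the unique continuation property of Riesz potentials (RIESZ [18]; see also ILMAVIRTA and MÖNKKÖNEN [10]). We need it for infinite measures and for every exponent, so we include a proof.

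**LEMMA 2.5.** *Let $0<d<p$. Let $\eta$ be a difference of two measures which satisfy the first bound in (2.1) and are carried by a closed set $A$ of Hausdorff dimension at most $d$. Fix $z\notin A$. If the function*

$$F(x)=\int(\|x-y\|^{-d}-\|z-y\|^{-d})\,\eta(dy),\qquad x\notin A,\tag{2.7}$$

*is constant on an open ball $B$ disjoint from $A$, then $\eta=0$.*

**PROOF.** The integrand is $O(\|y\|^{-d-1})$ at infinity, locally uniformly in $x$, also for complex $x$. Hence $F$ is well defined and real analytic off $A$.

Suppose that $d>p-2$. The Laplacian of $\|x\|^{-a}$ is $a(a+2-p)\|x\|^{-a-2}$, and this coefficient is non-zero for $a\ge d$. Hence
$$\int\|x-y\|^{-d-2k}\eta(dy)=0\qquad(x\in B,\ k\ge1).$$
Fix $x\in B$. The image of the finite measure $\|x-y\|^{-d-2}\eta(dy)$ under $y\mapsto\|x-y\|^{-2}$ has compact support and vanishing moments, so it is zero. It follows that $\int e^{-\|x-y\|^2}\eta(dy)=0$ on $B$, and by analyticity on $R^p$. Taking Fourier transforms gives $\eta=0$.

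Suppose that $d\le p-2$. Then every projection of $A$ on a hyperplane is a null set, so the complement of $A$ is connected. Hence $F$ is constant almost everywhere. Let $\mathcal S_0$ be the class of functions whose Fourier transforms lie in $C_c^\infty(R^p\setminus\{0\})$. For $\phi\in\mathcal S_0$ we have $\int\phi=0$, and Fubini's theorem gives
$$0=\int\phi F\,dx=\int(\phi*\|\cdot\|^{-d})\,d\eta.$$
The Fourier transform of $\|\cdot\|^{-d}$ is a non-zero multiple of $\|\cdot\|^{d-p}$, so convolution with $\|\cdot\|^{-d}$ maps $\mathcal S_0$ onto itself. Thus the Fourier transform of $\eta$ is supported at the origin, and $\eta$ is a polynomial. Being carried by a Lebesgue null set, it is zero. ∎

**PROPOSITION 2.1.** *If the self-similar set $S$ is not flat, then $\sigma^2>0$.*

**PROOF.** The affine hull of $S$ is invariant under the maps $\varphi_i$. By (2.3), restricting the maps and $O$ to this hull does not change $\sigma^2$. We may therefore assume that $S$ lies in no hyperplane and that $d<p$. Suppose that $\sigma^2=0$, so that all $\zeta_l$ vanish w.p.1.

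*Step 1. Magnifications of $\nu$.* For $l\ge1$,
$$P_lZ_0=\zeta_l-\sum_{0\le k<l}P_l\xi_k$$
is then a function of $i_1,\dots,i_l$. Consequently

$$Z_0=\sum_{l\ge1}P_lZ_0=\sum_{k\ge1}\big(g_{-k}-E[g_{-k}|\mathcal F_0]\big)\tag{2.8}$$

is w.p.1 a function of $(i_j)_{j\ge1}$ alone.

For $\omega=(i_j)_{j\le0}$ put $u(k)=(i_{-k+1},\dots,i_0)$ and $\nu_k=r_{u(k)}^{-d}\varphi_{u(k)}^{-1}\nu$. These measures increase from $\nu_0=\nu$ to a measure $\nu_\omega$, and $\nu_\omega-\nu$ vanishes on $O$. By scaling, $\nu_\omega$ satisfies the first bound in (2.1), and it satisfies the second at every point of its support. Hence this support has dimension $d$. A change of variables in (2.3) gives

$$g_{-k}=\frac1d\int\|x_0-y\|^{-d}(\nu_k-\nu_{k-1})(dy).$$

Let $F_\omega$ be the function (2.7) for $\eta=\nu_\omega-\nu$ and a fixed $z\in O$. Subtract the values of (2.8) for the same $\omega$ and two independent copies of $(i_j)_{j\ge1}$. We find that $F_\omega(x)-F_\omega(x')$ is almost surely independent of $\omega$, for $\nu\times\nu$-almost all $(x,x')\in O^2$. By Fubini's theorem and continuity, $F_\omega-F_{\omega'}$ is constant on $S\cap O$ for almost all pairs $(\omega,\omega')$.

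*Step 2. The magnifications coincide.* We claim that a real analytic function on an open ball $B$ meeting $S$, which vanishes on $S\cap B$, vanishes identically. (This is in the spirit of MATTILA [16].) If not, take a partial derivative of least order which does not vanish identically on $S\cap B$. Going down one order, we obtain a smooth function which vanishes on $S\cap B$ and has a non-zero gradient at some $y\in S\cap B$. The small pieces $S_u$ containing $y$ then lie within $O(r_u^2)$ of a hyperplane. So $S$ lies within $O(r_u)$ of a hyperplane for arbitrarily small $r_u$, which is impossible.

Thus $F_\omega-F_{\omega'}$ is constant on a ball in $O$. By Lemma 2.5, $\nu_\omega=\nu_{\omega'}$ for almost all pairs. In other words, $\nu_\omega$ is w.p.1 equal to a fixed measure $\nu_*$.

*Step 3. The contradiction.* Deleting the last letter of $\omega$ preserves its law. Hence $\nu_*=r_i^{-d}\varphi_i^{-1}\nu_*$ for each $i$, and the support $A$ of $\nu_*$ is invariant under all $\varphi_i$ and their inverses.

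Take two non-empty words $u,v$. Let $y_u,y_v$ be the fixed points of $\varphi_u,\varphi_v$, and let $\Omega_u,\Omega_v$ be their orthogonal parts. With $n=\lfloor m\tau_v/\tau_u\rfloor$, the triples $(\Omega_v^m,\Omega_u^n,m\tau_v-n\tau_u)$ stay in a compact set. Subtracting the exponents of distant terms of a convergent subsequence, we find $m,n\to\infty$ along which $\Omega_v^m$ and $\Omega_u^n$ tend to the identity and $r_v^m/r_u^n\to1$. Along this sequence,

$$\varphi_v^m\varphi_u^{-n}(x)\to x+y_v-y_u.$$

The fixed points are dense in $S$, so $A+(S-S)\subset A$. The symmetric set $S-S$ contains bases of $R^p$ made of arbitrarily short vectors, and hence generates a dense subgroup. Therefore $A=R^p$, which contradicts $\dim A=d<p$. ∎

## 3. Pointwise consistency and the optimal mean square error

We begin with the sequences (1.3). Apart from its last sentence, the first theorem does not require self-similarity.

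**THEOREM 3.1.** *Let $\mu$ be any probability measure on $R^p$, let $d>0$, and assume (K1), (K2) and (1.3). Let $x$ satisfy $\sup_{r>0}r^{-d}\mu(B(x,r))<\infty$. Then $f_n(x)$ converges w.p.1 if and only if the limit (1.4) exists, and the two limits agree. In particular, if $S$ is self-similar and $\mu=f\nu$, then for $\nu$-almost every $x$ we have $f_n(x)\to Df(x)$ w.p.1.*

**PROOF.** For any sequences (1.2) put

$$w_{mn}=a_m\prod_{j=m+1}^n(1-a_j),\qquad t_m=-\log h_m,\qquad W_n=\sum_{m=1}^nw_{mn}\delta_{t_m}.$$

Then $E[f_n^s(x)]=\int I_\mu(x,t-s)W_n(dt)$. For (1.3),

$$w_{mn}=\frac{1+O(1/m)}{m\log n},\qquad t_{m+1}-t_m=\frac1{dm}\Big(1+O\Big(\frac1{1+\log m}\Big)\Big).$$

The function $I_\mu(x,\cdot)$ is bounded and Lipschitz. So with $T=d^{-1}\log n$ we get, uniformly for bounded $s$,

$$E[f_n^s(x)]=\frac1T\int_0^TI_\mu(x,t)\,dt+O\Big(\frac{\log\log n}{\log n}\Big).\tag{3.1}$$

Write $m_x(t)=e^{dt}\mu(B(x,e^{-t}))$. Then
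$$I_\mu(x,t)=-\int_0^\infty m_x(t-\log r)\,\kappa'(r)r^d\,dr,$$
and $-\kappa'(r)r^d$ is integrable with integral $1$. Hence the averages of $I_\mu(x,\cdot)$ and $m_x$ over $[0,T]$ differ by $o(1)$.

The variance of $h_m^{-d}K((x-X_m)/h_m)$ is at most $Ch_m^{-d}\le Cm$, and $\sum ma_m^2<\infty$. Kolmogorov's convergence theorem and Kronecker's lemma give $f_n(x)-E[f_n(x)]\to0$ w.p.1. This proves the equivalence.

By Lemma 2.3 and the comparison of averages just made, $\nu$ has order-two density $D$ almost everywhere. The last assertion follows, because $\mu(B(x,r))/\nu(B(x,r))\to f(x)$ for $\nu$-almost every $x$. ∎

From now on $S$ is self-similar, $\mu=f\nu$, and $f$ is positive and continuous on $S$. Conditions (K1) and (K2) remain in force. Condition (1.2) implies

$$1\ge W_n(R)\to1,\qquad W_n((-\infty,t])\to0\ \text{ for each }t,\qquad\max_mw_{mn}\to0.\tag{3.2}$$

We shall use the following conditions:

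$$V_n:=\sum_{m=1}^nw_{mn}^2h_m^{-d}\to0,\tag{H1}$$

$$Q_n:=\max_tW_n([t,t+1])\to0,\tag{H2}$$

$$\int\Phi(t-s)W_n(dt)\to D\quad\text{for every }s.\tag{H3}$$

Condition (H1) controls the variance. Condition (H2) says that the weights spread over more and more scales. Condition (H3) always holds in the non-lattice case. In the lattice case it holds if $W_n$ becomes uniformly distributed modulo the span.

**THEOREM 3.2.** *Let $S$ be non-flat and assume (1.2). Then $R_n(s)\to0$ for every $s$ if and only if (H1), (H2) and (H3) hold. In the non-lattice case, for each single $s$, $R_n(s)\to0$ if and only if (H1) and (H2) hold.*

**PROOF.** Put $G=I_\mu/f-Y$, a bounded function on $S\times R$. Let $\omega_f$ be the modulus of continuity of $f$. Splitting the integral at $\|x-y\|=e^{-t/2}$ gives

$$|G(x,t)|\le C\{\omega_f(e^{-t/2})+e^{-t/2}\}\qquad(t\ge0).\tag{3.3}$$

We have

$$D^2R_n(s)=\Big\|\int(Y+G)(\cdot,t-s)W_n(dt)-D\Big\|_2^2+\int\frac{\operatorname{Var}f_n^s}{f^2}\,d\nu.\tag{3.4}$$

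By (2.1), (K1), $\kappa(0)\ne0$ and (3.2), uniformly for $x\in S$ and bounded $s$,

$$cV_n-o(1)\le\operatorname{Var}f_n^s(x)\le CV_n.\tag{3.5}$$

Hence $R_n(s)\to0$ if and only if (H1) holds and

$$\beta_n(s):=\Big\|\int Y(\cdot,t-s)W_n(dt)-D\Big\|_2^2\to0.$$

*Sufficiency.* Let $0\le t<t'$, $\ell=(t'-t)/2$ and $u\in\mathcal C(t+\ell)$. The oscillation of $Y(\cdot,t)$ on $S_u$ is $O(e^{-\ell})$. By Lemmas 2.1 (ii) and 2.2 (ii), uniformly as $\ell\to\infty$,

$$\int Y(\varphi_uy,t')\nu(dy)=\bar Y(t'-\tau_u)+o(1)=\Phi(t')+o(1).$$

Thus the covariance of $Y(\cdot,t)$ and $Y(\cdot,t')$ under $\nu$ tends to $0$ uniformly as $t'-t\to\infty$. For an integer $A$, the pairs with $|t-t'|\le A$ have $W_n\times W_n$-measure at most $2AQ_n$. So (H2) and (3.2) imply that the variance of $\int Y(\cdot,t-s)W_n(dt)$ under $\nu$ tends to $0$. Its mean is $\int\Phi(t-s)W_n(dt)+o(1)$. This proves sufficiency, and also the necessity of (H3).

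*Necessity of (H2).* Suppose that $\beta_n(s)\to0$ for all $s$. By bounded convergence,
$$\int(Y*\pi*\pi)(\cdot,t)W_n(dt)\to D\quad\text{in }L^2(\nu).$$
By Proposition 2.1 we can fix $q$ with $\sigma_q^2>0$. Let $A\ge1$. In Lemma 2.4 take $\psi=1$ on a unit interval of $W_n$-measure $Q_n$, with $\Lambda=1/A$ and with support of length $2A+1$. Then $|M|\le CA$. Integrating the inequality of the lemma against $W_n$ gives $\sigma_q^2Q_n\le C/A+o(1)$. Since $A$ is arbitrary, (H2) follows.

*The non-lattice case.* The functions $\beta_n$ are uniformly bounded and uniformly Lipschitz. By Lemma 2.1 (ii) and (3.2),
$$\beta_n(s)=\sum_ir_i^d\beta_n(s+\tau_i)+o(1).$$
Every locally uniform limit of a subsequence is thus a bounded Lipschitz solution of $\beta(s)=\sum r_i^d\beta(s+\tau_i)$. By the Choquet–Deny lemma ([5], Chapter XI) it is constant. Hence $\beta_n(s)\to0$ for one $s$ implies the same for all $s$. ∎

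**COROLLARY 3.1.** *Let $S$ be non-flat and assume (1.2). If $h_n$ is non-increasing and $\liminf na_n>0$, then $R_n(s)\not\to0$ for some $s$. In the non-lattice case this holds for every $s$.*

**PROOF.** For large $n$, the indices $n<m\le2n$ carry weight at least $c$ in $W_{2n}$. The Schwarz inequality gives $c^2\le V_{2n}\,nh_n^d$. If (H1) holds, then $t_n\le d^{-1}\log n$ for large $n$. Hence $t_{2n}-t_n\le1/d$ infinitely often, and (H2) fails. ∎

We now come to the main theorem. Put

$$\Gamma=d\sigma^2/D^2,\qquad s^*=2\tau^*.$$

By (2.3), $\Gamma$ depends neither on $K$ nor on $f$.

**THEOREM 3.3.** *Let $S$ be a non-flat self-similar set, let $f$ be positive and Hölder continuous on $S$, and assume (K1) and (K2). Then $\Gamma>0$, and the following hold.*

(i) *For all sequences satisfying (1.2),*
$$\liminf_{n\to\infty}\ (\log n)\max_{0\le s\le s^*}R_n(s)\ge\Gamma.$$

(ii) *For the sequences (1.3), uniformly for bounded $s$, we have $(\log n)R_n(s)\to\Gamma$ if $b>0$, and $(\log n)R_n(s)=O(1)$ if $b=0$.*

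**PROOF.** The positivity of $\Gamma$ is Proposition 2.1. Put $T=d^{-1}\log n$. By (3.3) we now have $|G(x,t)|\le Ce^{-ct_+}$.

(i) It suffices to consider a subsequence on which $R_n(0)\to0$. On it $V_n\to0$ by (3.5). The Schwarz inequality gives

$$W_n((T,\infty))^2\le V_n\sum_{m\le n,\ t_m>T}h_m^d\le V_n.$$

Together with (3.2), this shows that $W_n([0,T])\to1$.

Fix $q$ with $\sigma_q^2>0$. In Lemma 2.4 take $\psi=1$ on $[0,T]$ and $\psi=0$ outside $[-\sqrt T,T+\sqrt T]$, with $\Lambda=T^{-1/2}$. Since $U([0,t])\le(t+\tau^*)/\bar\tau$, we have

$$E[M^2]\le(1+o(1))\sigma_q^2T.\tag{3.6}$$

The oscillation of $G(\cdot,t)$ on a piece $S_u$, with $u$ of length $l$, is at most $Ce^{t_+-cl}$. The bounded variable $\chi_l\psi(T_l)$ has conditional mean zero given $\mathcal F_l$. Therefore

$$|E[M\,G(x_0,t)]|\le C\sum_{l\ge0}\min\{e^{-ct_+},e^{t_+-cl}\}\le Ce^{-c't_+}\tag{3.7}$$

for some $c'>0$, uniformly in $n$.

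Let $B_n(x,s)=\int(Y+G)(x,t-s)W_n(dt)-D$. By Lemma 2.4, (3.7) and (3.2),

$$\int E[M\,B_n(x_0,s)]\,(\pi*\pi)(ds)=\sigma_q^2\int\psi\,dW_n+o(1)=\sigma_q^2+o(1).$$

The probability measure $\pi*\pi$ is carried by $[0,s^*]$. Hence (3.4), (3.6) and the Schwarz inequality yield

$$D^2\max_{0\le s\le s^*}R_n(s)\ge(1+o(1))\,\sigma_q^2/T.$$

Letting $n\to\infty$ and then $q\to\infty$ proves (i).

(ii) Formula (3.1) holds uniformly in $x\in S$. Hence

$$B_n(x,s)=J_T(x)/T+O(\log\log n/\log n).$$

By Lemma 2.3, the first term of (3.4) is $(\sigma^2+o(1))/T$. The second is at most

$$CV_n\le\frac C{(\log n)^2}\sum_{m\le n}\frac1{m(1+\log m)^b}.$$

This is $o(1/\log n)$ if $b>0$, and $O(1/\log n)$ if $b=0$. ∎

**REMARK 3.1.** The proofs of Theorems 3.2 and 3.3 (i) use the recursion only through (3.2). They apply to every triangular array of non-negative weights and bounded bandwidths satisfying (3.2). For the Parzen–Rosenblatt estimator $W_n$ is a point mass, so (H2) always fails.

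**EXAMPLE 3.1.** In the lattice case, one value of $s$ may be favoured by accident. Let $S\subset R$ be generated by $x/4$ and $(x+3)/4$, so that $d=1/2$. Take $\kappa=D$ on $[0,1]$ and $\kappa=0$ on $[2,\infty)$, and choose $\kappa$ on $(1,2)$ so that (K1) and (K2) hold. Then $Y(x,j\log4)=D$ for all $x\in S$ and $j\ge0$. With $f\equiv1$, $a_n=1/n$ and $h_n=4^{-\lceil\log_4n\rceil}$, we get $R_n(0)=O(n^{-1/2})$. By Corollary 3.1, the same estimator is inconsistent in some other unit of length.

## 4. Strong uniform consistency

We first show that the uniform convergence in mean square, proved for Lebesgue densities in Theorem 4.1 of [11], cannot be recovered for all $s$ by any choice of gains and bandwidths.

**THEOREM 4.1.** *Let $S$ be a non-flat self-similar set, let $f$ be positive and continuous, and assume (K1) and (K2). There is a point $y\in S$ with the following property. For all sequences satisfying (1.2), the set of $s$ for which $E[f_n^s(y)]\not\to Df(y)$ has positive Lebesgue measure. For these $s$,*
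$$E\big[\sup_S|f_n^s-Df|\big]\not\to0.$$

**PROOF.** Let $u$ be a word beginning with $u_0$, and let $y_u$ be the fixed point of $\varphi_u$. Since $y_u\in S_{u_0}$, we have $\Delta(y_u)\ge c$. Lemma 2.1 (ii) gives
$$|Y(y_u,t+\tau_u)-Y(y_u,t)|\le Ce^{-t},$$
with $C$ independent of $u$. Hence there is a function $\Phi_u$ of period $\tau_u$ such that $|Y(y_u,t)-\Phi_u(t)|\le Ce^{-t}$ for $t\ge0$.

Suppose that every such $\Phi_u$ has mean value $D$. Then $|J_{\tau_u}(y_u)|\le C$. By the Lipschitz bound in Lemma 2.1 (i), $|J_{\tau_u}|\le C$ on all of $S_u$. Hence $J_T$ is bounded on $S_{u_0}$, uniformly in $T$. Lemma 2.1 (ii), applied to $u_0$, now shows that $\|J_T\|_2$ is bounded. This contradicts Lemma 2.3 and Proposition 2.1.

So some $\Phi_u$ has a mean value $D'\ne D$. Put $y=y_u$. By (3.2) and (3.3),

$$\frac1{\tau_u}\int_0^{\tau_u}E[f_n^s(y)]\,ds\to D'f(y).$$

The integrands are uniformly bounded, so they cannot converge to $Df(y)$ for almost every $s$. ∎

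Uniform consistency can be restored by averaging over positions as well as scales. We compare the frequency of close pairs near $x$ with their overall frequency, which is the correlation integral of GRASSBERGER and PROCACCIA [8].

Read the sample in triples $(X_n,X_n',X_n'')$. Put

$$K_0(x)=(1-\|x\|)_+,\qquad j_n=\Big\lfloor\frac{\log n}{24p}\Big\rfloor,\qquad b_n=e^{-j_n},\qquad h_n=e^{-4j_n-U_n}.$$

Here $U_n$ is a sum of $j_n$ uniform variables on $[0,1]$, and all these variables are independent of each other and of the sample. Starting from $A_0=A_0^*\equiv0$, define

$$A_n(x)=A_{n-1}(x)+\frac1n\Big\{K_0\Big(\frac{x-X_n}{b_n}\Big)K_0\Big(\frac{X_n-X_n'}{h_n}\Big)-A_{n-1}(x)\Big\},$$

$$A_n^*(x)=A_{n-1}^*(x)+\frac1n\Big\{K_0\Big(\frac{x-X_n}{b_n}\Big)K_0\Big(\frac{X_n''-X_n'}{h_n}\Big)-A_{n-1}^*(x)\Big\}.$$

Let $F_n=A_n/A_n^*$, with $F_n=1$ where $A_nA_n^*=0$, and put

$$\hat f_n(x)=F_n(x)\cdot\frac1n\sum_{m=1}^n\frac1{F_n(X_m)}.$$

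The ratio $F_n$ is computed recursively. Only the normalizing factor refers back to the sample.

**THEOREM 4.2.** *For every self-similar set $S\subset R^p$ and every positive continuous density $f$ on it,*

$$\sup_S\Big|F_n-\frac f{\int f^2d\nu}\Big|\to0\quad\text{and}\quad\sup_S|\hat f_n-f|\to0\qquad\text{w.p.1}.$$

*If $f$ is Hölder continuous, both suprema are $O(n^{-c})$ w.p.1, for some $c>0$ depending on $p$, $S$ and the Hölder exponent.*

**PROOF.** We apply Section 2 to the kernel $K=(d+1)K_0$, which satisfies (K1) and (K2). Write $j=j_n$, and let $\lambda$ be the probability measure on $[0,1]$ with density proportional to $e^{-ds}$. Then

$$H_n(y):=E\Big[K_0\Big(\frac{y-X_n'}{h_n}\Big)\Big]=z_n\int I_\mu(y,4j+s)\lambda^{*j}(ds),$$

where $z_n=E[h_n^d]/(d+1)\ge ce^{-5jd}$. In particular $0\le H_n\le Cz_n$.

Put $\varepsilon_n=\omega_f(Cb_n)+e^{-cj}$, and let $n$ be large. For $u\in\mathcal C(2j)$ we have $4j-\tau_u\ge j$. Lemmas 2.1 (ii) and 2.2 (iii) therefore give

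$$\int H_n(\varphi_uy)\nu(dy)=z_n\{Df(y')+O(\varepsilon_n)\}\qquad\text{for every }y'\in S_u.\tag{4.1}$$

Fix $x\in S$ and put $\phi(y)=K_0((x-y)/b_n)$. By (2.1), $\int\phi\,d\nu\ge cb_n^d$. The oscillation of $\phi$ on each $S_u$, $u\in\mathcal C(2j)$, is $O(e^{-j})$. The pieces which meet the support of $\phi$ satisfy $\sum r_u^d\le Cb_n^d$.

Let $e_n(x)$ and $e_n^*(x)$ be the expectations of the products of kernels entering $A_n(x)$ and $A_n^*(x)$ at step $n$. Summing (4.1) over the pieces, we get, uniformly in $x\in S$,

$$e_n(x)=\int\phi H_nf\,d\nu=z_nDf(x)^2\int\phi\,d\nu\cdot\{1+O(\varepsilon_n)\},$$

$$e_n^*(x)=\int\phi f\,d\nu\int H_nf\,d\nu=z_nDf(x)\int\phi\,d\nu\int f^2d\nu\cdot\{1+O(\varepsilon_n)\}.$$

Consequently

$$\frac{e_n(x)}{e_n^*(x)}=\frac{f(x)}{\int f^2d\nu}+O(\varepsilon_n),\qquad e_n^*(x)\ge ce^{-6jd}\ge cn^{-1/4}.\tag{4.2}$$

Each of $nA_n(x)$ and $nA_n^*(x)$ is a sum of $n$ independent terms with values in $[0,1]$ and Lipschitz constants at most $n$. Apply Hoeffding's inequality on an $n^{-2}$-net of $S$, and then the Borel–Cantelli lemma. W.p.1, both sums differ from their expectations by $O(\sqrt{n\log n})$, uniformly on $S$.

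By (4.2), $E[nA_n^*(x)]\ge cn^{3/4}$, while the terms with $m\le\sqrt n$ contribute at most $\sqrt n$ to either expectation. Hence w.p.1

$$\sup_S\Big|F_n-\frac f{\int f^2d\nu}\Big|=O\Big(\sup_{m\ge\sqrt n}\varepsilon_m+n^{-1/4}\sqrt{\log n}\Big).$$

This proves both assertions about $F_n$.

Finally, $1/f$ is bounded and $E[1/f(X_1)]=1$. Thus
$$\frac1n\sum_{m\le n}\frac1{f(X_m)}=1+O\big(\sqrt{\log n/n}\,\big)\qquad\text{w.p.1},$$
and the assertions about $\hat f_n$ follow. ∎

**COROLLARY 4.1.** *Under the conditions of Theorem 4.2, suppose that $f$ attains its maximum on $S$ at a single point $\theta$. Let $\theta_n$ maximize $F_n$ over $\{X_1,\dots,X_n\}$. Then $\theta_n\to\theta$ w.p.1.*

**PROOF.** The sample is dense in $S$ w.p.1, so $\max_{m\le n}f(X_m)\to f(\theta)$. Theorem 4.2 then gives $f(\theta_n)\to f(\theta)$. The conclusion follows because $S$ is compact and $\theta$ is unique. ∎

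**REMARK 4.1.** Theorem 4.2 shows that the logarithmic rate in Theorem 3.3 is a limitation of the estimators (1.1), and not of the estimation problem. We do not claim that the exponent in Theorem 4.2 is optimal.

**EXAMPLE 4.1.** Every self-similar set of non-integer dimension is non-flat. Examples are the Cantor set, the Koch curve, the Sierpiński gasket and carpet, and the Menger sponge. The four-corner Cantor set ($d=1$, $p=2$) and the Sierpiński tetrahedron ($d=2$, $p=3$) are non-flat as well. Suitable multiples of $\exp(-\|x\|^2/2)$ and of $(1-\|x\|^2)_+$ satisfy (K1) and (K2).

## References

[1] BEDFORD, T., and FISHER, A. M. *Analogues of the Lebesgue density theorem for fractal sets of reals and integers*. Proc. London Math. Soc. (3), 64 (1992), 95–124.

[2] BERENFELD, C., and HOFFMANN, M. *Density estimation on an unknown submanifold*. Electron. J. Statist., 15 (2021); arXiv:1910.08477.

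[3] CLEANTHOUS, G., GEORGIADIS, A., KERKYACHARIAN, G., PETRUSHEV, P., and PICARD, D. *Kernel and wavelet density estimators on manifolds and more general metric spaces*. Bernoulli, 26 (2020); arXiv:1805.04682.

[4] FALCONER, K. J. *Wavelet transforms and order-two densities of fractals*. J. Statist. Phys., 67 (1992), 781–793.

[5] FELLER, W. *An introduction to probability theory and its applications*, Vol. II. 2nd Edition. Wiley, New York, 1971.

[6] GORDIN, M. I. *The central limit theorem for stationary processes*. Soviet Math. Dokl., 10 (1969), 1174–1176.

[7] GRAF, S. *On Bandt's tangential distribution for self-similar measures*. Monatsh. Math., 120 (1995), 223–246.

[8] GRASSBERGER, P., and PROCACCIA, I. *Characterization of strange attractors*. Phys. Rev. Lett., 50 (1983), 346–349.

[9] HUTCHINSON, J. E. *Fractals and self similarity*. Indiana Univ. Math. J., 30 (1981), 713–747.

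[10] ILMAVIRTA, J., and MÖNKKÖNEN, K. *Unique continuation of the normal operator of the X-ray transform and applications in geophysics*. Inverse Problems, 36 (2020), 045014.

[11] ISOGAI, E. *Strong uniform consistency of recursive kernel density estimators*. Sci. Rep. Niigata Univ. Ser. A, 18 (1982).

[12] KENDRICK, J. *Density estimation on rectifiable sets*. arXiv:2505.23023, 2025.

[13] KIM, J., SHIN, J., RINALDO, A., and WASSERMAN, L. *Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension*. Proc. ICML, 2019; arXiv:1810.05935.

[14] LALLEY, S. P. *The packing and covering functions of some self-similar fractals*. Indiana Univ. Math. J., 37 (1988), 699–710.

[15] MARSTRAND, J. M. *The $(\varphi,s)$ regular subsets of $n$-space*. Trans. Amer. Math. Soc., 113 (1964), 369–392.

[16] MATTILA, P. *On the structure of self-similar fractals*. Ann. Acad. Sci. Fenn. Ser. A I Math., 7 (1982), 189–195.

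[17] MOKKADEM, A., PELLETIER, M., and SLAOUI, Y. *The stochastic approximation method for the estimation of a multivariate probability density*. J. Statist. Plann. Inference, 139 (2009), 2459–2478.

[18] RIESZ, M. *Intégrales de Riemann–Liouville et potentiels*. Acta Sci. Math. (Szeged), 9 (1938), 1–42.

[19] SCHIEF, A. *Separation properties for self-similar sets*. Proc. Amer. Math. Soc., 122 (1994), 111–115.

[20] YAMATO, H. *Sequential estimation of a continuous probability density function and mode*. Bull. Math. Statist., 14 (1971), 1–12.
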